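# A Pointwise Proof of the Regret Bounds for CVaR-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who cares about bad outcomes may rank the arms of a bandit by their Conditional Value at Risk (CVaR). Tamkin, Keramati, Dann and Brunskill proposed the algorithm CVaR-UCB for this task and proved two regret bounds for it. Their proof controls the empirical distribution function at all thresholds simultaneously, using the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We show that uniform control is unnecessary. Since CVaR is an integral over thresholds, it suffices to bound an expected error *at one threshold at a time*, which is a calculation about coin flips. The resulting proof takes about a page, imports no concentration theorem, and gives both bounds for the unchanged algorithm with slightly smaller constants.

## 1 Introduction

A bandit learner repeatedly draws a reward from one of $K$ unknown distributions, and pays a price whenever it draws from an inferior one [1]. Arms are usually compared by their means. When an occasional poor outcome is costly, a common substitute is the Conditional Value at Risk [2], which averages only the lowest $\alpha$-fraction of the distribution.

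The CVaR-UCB algorithm of Tamkin et al. [3] lowers each arm's empirical cumulative distribution function (CDF) by a confidence radius, and plays the arm whose lowered CDF has the largest CVaR. Its analysis shows that, with high probability, the lowered CDF lies below the true one everywhere. This step is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [4] in the sharp form due to Massart [5], a theorem much harder than anything else in the argument.

The regret bounds need less than this. CVaR is an area determined by the CDF, so if the empirical CDF leaves its confidence band, the damage is controlled by the *area* that sticks out. The expectation of that area can be computed threshold by threshold, and at a fixed threshold the empirical CDF is an average of Bernoulli variables.

We turn this observation into a complete proof. Comparing a suboptimal arm with the best arm at its last pull gives one inequality that holds on every sample path. Taking its expectation bounds the number of pulls, and both regret bounds follow.

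## 2 Related Work

The algorithm and the theorem are due to Tamkin et al. [3], who adapt the UCB analysis in Lattimore and Szepesvári [1]. The closest later work is by Liang and Luo [6], who extend the algorithm to other risk measures and obtain a finer, distribution-dependent bound for CVaR. Their confidence bands also come from DKW. Reeve [7] gives a short proof of the sharp DKW inequality, using a reverse martingale, Doob's maximal inequality and a saddle-point lemma. Combining [3] with [7] is the simplest complete earlier route to the theorem that we know. Cassel et al. [8], Baudry et al. [9] and Wang et al. [10] analyze different algorithms for CVaR bandits.

Our ingredients are familiar individually. The area formula in Lemma A.1 is standard. Thomas and Learned-Miller [11] use such a formula together with DKW, and the first step of our derivation is also Lemma A.1 of [3]. Prashanth and Bhat [12] control CVaR by the area between two CDFs, and combine this with a Wasserstein tail bound to analyze a different algorithm with much wider bonuses. Computing the expectation of such an area threshold by threshold is classical; see Bobkov and Ledoux [13]. We borrow the idea of charging for the expected violation of a confidence bound from the Bayesian analyses of Russo and Van Roy [14] and Bubeck and Liu [15]. Looking at the last pull of an arm is a textbook device [16], and Lemma A.2 uses Hoeffding's exponential moment argument [17]. Our contribution is a combination of these ideas that removes DKW with no loss in the theorem.

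## 3 Background and Notation

Fix $\alpha\in(0,1]$ and write $z^+=\max\{z,0\}$. For a random variable $X$ with CDF $F$,

$$\mathrm{CVaR}_\alpha(F)=\sup_{\nu\in\mathbb R}\Big\{\nu-\frac1\alpha\,\mathbb E(\nu-X)^+\Big\}.$$

Arm $i\in\{1,\dots,K\}$ has an arbitrary reward distribution on $[0,U]$, possibly with atoms, whose CDF is $F_i$. Its successive pulls reveal an i.i.d. sequence $X_{i,1},X_{i,2},\dots$, which we regard as drawn in advance. The first $s$ terms have empirical CDF

$$\hat F_{i,s}(x)=\frac1s\sum_{j=1}^s\mathbf 1\{X_{i,j}\le x\}.$$

Let $c_i=\mathrm{CVaR}_\alpha(F_i)$, label the arms so that $c_1$ is largest, and set $\Delta_i=c_1-c_i\in[0,U]$. The *CVaR-regret* $R_n^\alpha$ is the expected sum of the gaps of the arms pulled.

## 4 Algorithm

We restate the procedure of [3] in this notation.

> **Algorithm 1: CVaR-UCB [3]**
>
> **Input:** level $\alpha$, reward bound $U$, horizon $n$.
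>
> For $s\ge1$, define
> $$\epsilon_s=\sqrt{\frac{\ln(2n^2)}{2s}},\qquad B_{i,s}=\mathrm{CVaR}_\alpha\Big(\big(\hat F_{i,s}-\epsilon_s\mathbf 1_{[0,U)}\big)^+\Big).$$
>
> 1. Draw one sample from every arm.
> 2. In each round $t=1,\dots,n$, pull an arm $i$ with the largest index $B_{i,s_i}$, where $s_i$ is its current number of samples. Break ties arbitrarily.

We charge regret for all $K+n$ pulls. Gaps are nonnegative, so the bounds also hold if the initial pulls are free, or if they count toward the horizon.

**Theorem 1.** *For every $K$-armed bandit with rewards in $[0,U]$, every $\alpha\in(0,1]$ and every $n\ge1$, CVaR-UCB satisfies*

$$R_n^\alpha\le\sum_{i:\Delta_i>0}\frac{4U^2\ln(\sqrt2\,n)}{\alpha^2\Delta_i}+2\sum_{i=1}^K\Delta_i,\qquad R_n^\alpha\le\frac{2U}{\alpha}\sqrt{nK\ln(\sqrt2\,n)}+2KU.$$

This implies Theorem 1 of [3], which has $3$ in place of $2$ in both additive terms and $4U/\alpha$ in place of $2U/\alpha$. The whole proof is in Appendix A.

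## 5 Comparison with the Uniform-Band Proof

The two arguments differ at each of their main steps.

| Step | Tamkin et al. [3] | This paper |
|---|---|---|
| Properties of CVaR | Five lemmas | One area formula |
| Probability | Sharp DKW inequality, cited | One Bernoulli estimate, proved in a few lines |
| Counting pulls | A good event, a chosen sample size, a contradiction and two failure probabilities | The expectation of one pathwise inequality |
| Gap-free bound | Split the arms at an optimized gap | Cauchy–Schwarz |

The second row is the main saving. The area formula would also shorten the earlier proof, and Cauchy–Schwarz would improve its gap-free leading constant in the same way. The shortened proof would still depend on a sharp tail bound for the supremum of an empirical process. Ours never considers the joint law of the empirical CDF at two thresholds. In exchange, it does not establish the confidence level of the index $B_{i,s}$, which is not part of the regret theorem.

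The constants survive because violations of the band are small as well as rare. At a fixed threshold, a violation on a given side has probability at most $1/(2n^2)$, and Lemma A.2 bounds its expected size by this quantity divided by $4s\epsilon_s$. This extra factor makes the total cost of all violations at most one pull per arm in expectation.

## 6 Conclusion

Both regret bounds for CVaR-UCB follow from an area formula, a Bernoulli moment bound and linearity of expectation. The DKW inequality motivates the algorithm, but its regret analysis can do without it.

# Appendix

## A Proofs for the regret bounds

**Lemma A.1 (CVaR is an area).** *If $F$ is the CDF of a random variable $X\in[0,U]$, then*

$$\alpha\,\mathrm{CVaR}_\alpha(F)=\int_0^U(\alpha-F(x))^+\,dx.$$

*Proof.* In the definition of CVaR, any $\nu<0$ does worse than $\nu=0$. For $\nu\ge0$ we have $(\nu-X)^+=\int_0^\nu\mathbf 1\{X\le x\}\,dx$, so

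$$\alpha\nu-\mathbb E(\nu-X)^+=\int_0^\nu(\alpha-F(x))\,dx.$$

The integrand is nonincreasing, and it is nonpositive for $x\ge U$. The best $\nu$ therefore collects exactly its positive part. □

**Lemma A.2 (Expected excess).** *Let $\hat p$ be the average of $s$ independent Bernoulli$(p)$ variables. For $\epsilon>0$, and for $Z$ equal to either $\hat p-p$ or $p-\hat p$,*

$$\mathbb E(Z-\epsilon)^+\le\frac{e^{-2s\epsilon^2}}{4s\epsilon}.$$

*Proof.* The function $\psi(h)=\ln(1-p+pe^h)-hp$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(h)=q(1-q)\le1/4$, where $q=pe^h/(1-p+pe^h)$. Hence $\psi(h)\le h^2/8$ for all real $h$, and $\mathbb Ee^{\lambda Z}=e^{s\psi(\pm\lambda/s)}\le e^{\lambda^2/(8s)}$. For $\lambda>0$ we have $z^+\le e^{\lambda z}/\lambda$, so

$$\mathbb E(Z-\epsilon)^+\le\frac1\lambda\, e^{\lambda^2/(8s)-\lambda\epsilon}.$$

Take $\lambda=4s\epsilon$. □

**Proof of Theorem 1.** Dividing the rewards by $U$ divides all indices and gaps by $U$, so we may assume $U=1$. Put $\ell=4\ln(\sqrt2\,n)$, so that

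$$2\epsilon_s=\sqrt{\ell/s},\qquad e^{-2s\epsilon_s^2}=\frac1{2n^2}.$$

Let $N_i$ count the pulls of arm $i$ in step 2 of the algorithm, and let $m_i=\mathbb EN_i$. Then $\sum_i m_i=n$. We claim that every arm satisfies

$$\alpha^2\Delta_i^2\,(m_i-1)^+\le\ell. \tag{1}$$

Fix $i$. We may assume $m_i>1$, which forces $n\ge2$ and hence $\ell>3$.

*The area outside the band.* Define

$$W=\sum_{s=1}^n\int_0^1\Big[\big(\hat F_{1,s}-F_1-\epsilon_s\big)^++\big(F_i-\hat F_{i,s}-\epsilon_s\big)^+\Big]\,dx.$$

For fixed $s$ and $x$, Lemma A.2 applies to each of the two terms. Exchanging expectation and integral, and using $\sum_{s\le n}s^{-1/2}\le2\sqrt n$, we get

$$\mathbb EW\le\sum_{s=1}^n 2\cdot\frac{1}{2n^2}\cdot\frac1{2\sqrt{\ell s}}\le\frac1{n\sqrt{\ell n}}. \tag{2}$$

*The last pull.* Let $g(p)=(\alpha-p^+)^+$. By Lemma A.1, every arm $j$ has $\alpha c_j=\int_0^1g(F_j)\,dx$ and $\alpha B_{j,s}=\int_0^1g(\hat F_{j,s}-\epsilon_s)\,dx$. The function $g$ is nonincreasing and 1-Lipschitz, so $g(p)-g(q)\le(q-p)^+$.

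Suppose arm $i$ is selected when it has $s$ samples and arm 1 has $r$ samples. Then $1\le r,s\le n$ and $B_{1,r}\le B_{i,s}$, so

$$
\begin{aligned}
\alpha\Delta_i&\le\alpha(c_1-B_{1,r})+\alpha(B_{i,s}-c_i)\\
&\le\int_0^1\big(\hat F_{1,r}-F_1-\epsilon_r\big)^+dx+\int_0^1\big(F_i-\hat F_{i,s}+\epsilon_s\big)^+dx\\
&\le W+2\epsilon_s.
\end{aligned}
$$

The last line uses $(z+\epsilon_s)^+\le(z-\epsilon_s)^++2\epsilon_s$. When arm $i$ is selected for the last time, it has $s=N_i$ samples. Multiplying by $N_i\le n$ gives

$$\alpha\Delta_iN_i\le\sqrt{\ell N_i}+nW. \tag{3}$$

This also holds when $N_i=0$, and so it holds on every sample path.

*Taking expectations.* By (3), (2) and $\mathbb E\sqrt{N_i}\le\sqrt{m_i}$,

$$\alpha^2\Delta_i^2m_i^2\le\Big(\sqrt{\ell m_i}+\frac1{\sqrt{\ell n}}\Big)^2=\ell m_i+2\sqrt{\frac{m_i}{n}}+\frac1{\ell n}\le\ell m_i+3\le\ell\,(m_i+1).$$

Since $m_i^2\ge(m_i-1)(m_i+1)$, dividing by $m_i+1$ proves (1).

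*Summing over arms.* Including the initial pulls,

$$R_n^\alpha=\sum_i\Delta_i(m_i+1)\le\sum_{i:\Delta_i>0}\Delta_i(m_i-1)^++2\sum_i\Delta_i.$$

By (1), each term $\Delta_i(m_i-1)^+$ is at most $\ell/(\alpha^2\Delta_i)$, which gives the first bound. Multiplying (1) by $(m_i-1)^+\le m_i$ and taking square roots shows that the same term is at most $\sqrt{\ell m_i}/\alpha$. Cauchy–Schwarz gives $\sum_i\sqrt{m_i}\le\sqrt{nK}$, and $\Delta_i\le1$, so $R_n^\alpha\le\sqrt{\ell nK}/\alpha+2K$. This is the second bound. □
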